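\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\op}[1]{\|#1\|}
\newcommand{\fro}[1]{\|#1\|_{\mathrm F}}
\newcommand{\mix}[1]{[\![#1]\!]}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{\bf Robust PCA via Gradient Descent\\ Can Fail on Uncorrupted Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the gradient method of Yi, Park, Chen and Caramanis for fully observed robust PCA. It discards the entries that lie in the largest $\alpha$-fraction of both their row and their column, computes one SVD, and then runs gradient descent on the factors. We show that it can fail when no entry is corrupted. For every rank $r\ge2$, incoherence $\mu\ge4$ and condition number bound $\kappa$ with $C/\kappa\le\alpha\mu r\le c$, there is an open set of rank-$r$ inputs from which the iterates stay bounded away forever, for every step size up to $1/(8\sigma_1)$. Such inputs are not rare. With $\alpha=1/d$, the same stable failure has probability at least $1/2-o(1)$ for random $d\times d$ matrices of rank two with signed log-normal factors and condition number of order $d^3$ or more. A separate argument, which uses exact symmetry, gives failure with high probability on positive semidefinite matrices with random eigenvectors and a sufficiently dominant top eigenvalue. Conversely, we prove that the method recovers every $\mu$-incoherent square matrix under worst-case corruptions when $\alpha\le c/(\kappa\mu r)$, where its known guarantee scales as $r^{-3/2}$. Up to a constant factor in $\alpha$, uncorrupted data are therefore its worst case.
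\end{abstract}

\section{Introduction}

\emph{Robust principal component analysis} asks for a low-rank matrix, given a copy of it in which some entries have been replaced by arbitrary values. A fast way to solve it is to treat the largest entries of each row and column as suspect, take a singular value decomposition (SVD) without them, and refine the result by gradient descent. This is the method of Yi, Park, Chen and Caramanis~\cite{yi}. Its sorting-based trimming rule has been reused in later algorithms~\cite{zhangyang,zwg,tong}.

The user of the method supplies an upper bound $\alpha$ on the fraction of corruptions. One might expect that an overcautious $\alpha$ does little harm, because gradient descent can fill in entries that were trimmed by mistake. We show that this is false. The SVD can spend one of its components on the \emph{hole} left by trimming. The true entries in the hole then look like outliers, and they are trimmed again in every iteration. This happens on exactly low-rank inputs, which an ordinary SVD would recover. We also show that, up to a constant factor, nothing else limits the robustness of the method.

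\subsection{The Model and Related Work}

We observe $Y=M^*+S^*\in\R^{d\times d}$. The matrix $M^*$ has rank $r$, incoherence $\mu$ and condition number $\kappa$, and $S^*$ has at most $\alpha d$ nonzero entries in each row and column. The problem goes back to~\cite{csp,clmw}. Convex relaxation~\cite{hsu} and stagewise projection methods~\cite{altproj,cgj} tolerate $\alpha\lesssim1/(\mu r)$, which is the optimal order, but they compute many SVDs.

The method of~\cite{yi} computes one SVD, and is proved there to succeed when
\begin{equation}\label{eq:old}
\alpha\lesssim\min\Big\{\frac1{\mu(\kappa r)^{3/2}},\ \frac1{\kappa^2\mu r}\Big\}.
\end{equation}
Riemannian~\cite{zhangyang} and preconditioned~\cite{tong} variants reach $\alpha\lesssim1/(\kappa\mu r^{3/2})$. Zhang, Wang and Gu~\cite{zwg} prove local convergence of a doubly thresholded variant for $\alpha\lesssim1/(\kappa\mu r)$, but their initialization also requires the total number of corruptions to be $O(d^2/(\kappa\mu r)^2)$. All of these conditions are sufficient ones. Ill-conditioning is a recognized difficulty for a single SVD, and it motivates the stages in~\cite{altproj}. We know of no published proof that the gradient phase cannot repair the damage.

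The negative results closest to ours are those of Tanner, Thompson and Vary~\cite{ttv}. They show that the set of low-rank plus sparse matrices is not closed, and observe numerically that several algorithms, including that of~\cite{yi}, diverge on inputs that have no decomposition. Our inputs have an exact, incoherent decomposition, but the valley that traps our iterates is of the same kind as theirs. Related barriers in matrix completion were described by Dai, Milenkovic and Kerman~\cite{dai}. Spurious minima of the factored $\ell_1$ loss, for data with zero rows, appear in~\cite{fattahi,josz}.

\subsection{Our Contributions}

We write the algorithm's second trimming parameter as $\gamma$, and treat it as a constant in this summary.
\begin{enumerate}
\item For $r\ge2$, $\mu\ge4$ and $C/\kappa\le\alpha\mu r\le c$, we construct an open set of uncorrupted inputs on which the method never recovers, for any step size up to $1/(8\sigma_1)$ (Theorem~\ref{thm:open}). The failure survives every sufficiently small perturbation of the data.

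\item We show that failure on uncorrupted data is common among ill-conditioned matrices. For $\alpha=1/d$ it has probability at least $1/2-o(1)$ in a rank-two model with signed log-normal factors (Theorem~\ref{thm:half}). For $\alpha\le1/20$ it has probability close to one for random positive semidefinite (PSD) matrices whose top eigenvalue is sufficiently dominant (Theorem~\ref{thm:psd}). The method also fails on the explicit matrix with entries $1+ij/d^2$ when $\alpha=1/8$.

\item We prove that the unmodified method succeeds against all corruptions when $\alpha\le c/(\kappa\mu r)$ (Theorem~\ref{thm:upper}). Thus condition~\eqref{eq:old} can be relaxed by a factor of order $\max\{\sqrt{\kappa r},\kappa\}$, and no further.
\end{enumerate}

\subsection{Organization and Notation}

Sections~\ref{sec:setup} and~\ref{sec:alg} describe the model and the algorithm. Section~\ref{sec:main} states the results, Section~\ref{sec:proofs} proves them, and Section~\ref{sec:lemmas} proves the lemmas used there.

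We write $\op{A}$, $\fro{A}$, $\|A\|_\infty$ and $\|A\|_{2,\infty}$ for the operator norm, Frobenius norm, largest absolute entry and largest row norm of $A$. Its $i$-th row is $A_i$, and $A_I$ consists of the rows in $I$. Singular values $\sigma_i(A)$ and eigenvalues $\lambda_i(A)$ are in decreasing order. The map $\Pi_\Omega$ sets the entries outside $\Omega$ to zero, and $\one_I$ is the indicator vector of $I$.

\section{Problem Setup}\label{sec:setup}

Let $M^*=L^*\Sigma^*R^{*\top}\in\R^{d\times d}$ be a rank-$r$ SVD, with singular values $\sigma_1^*\ge\dots\ge\sigma_r^*>0$ and condition number $\sigma_1^*/\sigma_r^*$. We call $M^*$ \emph{$\mu$-incoherent} if
\[
\|L^*\|_{2,\infty}\le\sqrt{\mu r/d}\quad\text{and}\quad\|R^*\|_{2,\infty}\le\sqrt{\mu r/d}.
\]
In that case $\|M^*\|_\infty\le\mu r\sigma_1^*/d$. Let $\mathcal S_\alpha$ be the set of matrices with at most $\alpha d$ nonzero entries in each row and column. We observe all of $Y=M^*+S^*$, where $S^*\in\mathcal S_\alpha$. The input is \emph{uncorrupted} if $S^*=0$. Throughout, $k:=\alpha d$ is a positive integer.

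\section{The Algorithm}\label{sec:alg}

\paragraph{Sparse estimation.} The operator $\T_\alpha$ \emph{selects} a position of a matrix $A$ if its entry is among the $\lfloor\alpha d\rfloor$ largest in magnitude in its row and also in its column. The matrix $\T_\alpha[A]$ agrees with $A$ on the selected positions and is zero elsewhere.

\paragraph{Algorithm 1 (Fast RPCA~\cite{yi}).} The inputs are $Y,r,\mu,\alpha$, a parameter $\gamma\ge1$ and a step size $\eta>0$.
\begin{itemize}
\item \emph{Phase I.} Let $X_0=L\Sigma R^\top$ be a best rank-$r$ approximation of $W:=Y-\T_\alpha[Y]$. Let $\mathcal P$ project each row of a matrix onto the ball of radius $\rho$, where $\rho^2=2\mu r\op{X_0}/d$. Set $U_0=\mathcal P(L\Sigma^{1/2})$ and $V_0=\mathcal P(R\Sigma^{1/2})$.
\item \emph{Phase II.} For $t=0,1,\dots$, set $S_t=\T_{\gamma\alpha}[Y-U_tV_t^\top]$, $D_t=U_t^\top U_t-V_t^\top V_t$, and
\begin{align*}
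U_{t+1}&=\mathcal P\big(U_t+\eta(Y-S_t-U_tV_t^\top)V_t-\tfrac\eta2U_tD_t\big),\\
V_{t+1}&=\mathcal P\big(V_t+\eta(Y-S_t-U_tV_t^\top)^\top U_t+\tfrac\eta2V_tD_t\big).
\end{align*}
\end{itemize}
The analysis in~\cite{yi} takes $\gamma=2$ and $\eta\le1/(36\sigma_1^*)$. We break ties in sorting by index, and compute the SVD of a symmetric matrix from an eigendecomposition. Only Theorem~\ref{thm:psd} depends on these conventions.

\paragraph{How a hole forms.} The following picture guides the proofs. All rows of a generic rank-one matrix $uv^\top$ have their $k$ largest entries in the same columns $J$, and all columns have theirs in the same rows $I$. Trimming therefore erases the block $I\times J$, and leaves a matrix of rank two. If the data also have a much weaker second component, the rank-two SVD keeps the erased block in its place. Phase II then treats the block as missing. It can slowly change the depth of the hole, and a sign determines which direction lowers the loss. For one of the two signs, filling the hole means going uphill.

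\section{Main Results}\label{sec:main}

\subsection{Failure of Algorithm 1}

Our first result covers every rank $r\ge2$ and is stable under perturbation.

\begin{theorem}[Stable failure]\label{thm:open}
Let $r\ge2$, $\mu\ge4$ and $\kappa,\gamma\ge1$ satisfy
\[
\frac{10^7}{\kappa}\le\alpha\mu r\le\frac1{500\gamma}.
\]
There are a rank-$r$ matrix $M$ and a neighborhood $\mathcal O\subset\R^{d\times d}$ of $M$ with the following properties. Every rank-$r$ matrix in $\mathcal O$ is $\mu$-incoherent and has condition number in $[\kappa/3,\kappa]$. For every input $Y\in\mathcal O$ and every $\eta\le1/(8\sigma_1(Y))$, Algorithm 1 satisfies
\[
\op{U_tV_t^\top-Y}\ge\frac{\alpha\mu r}{400}\,\sigma_1(Y)\qquad\text{for all }t\ge0.
\]
\end{theorem}

For an uncorrupted input $Y=M^*\in\mathcal O$, this error is much larger than $\sigma_r^*$. The next result shows that the same mechanism acts on random data, even at the smallest possible value of $\alpha$.

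\begin{theorem}[Random matrices of rank two]\label{thm:half}
Fix $\gamma\ge1$ and let $\alpha=1/d$. Obtain $u,v,u',v'$ by normalizing four independent vectors in $\R^d$ with i.i.d.\ entries $\pm\exp(g)$, where $g$ is standard normal and the sign is uniform and independent of $g$. Let
\[
M^*=uv^\top+\sigma_0\,u'v'^\top,\qquad0<\sigma_0\le d^{-3}.
\]
With probability at least $1/2-o(1)$ as $d\to\infty$, the following holds for every $\mu\le d/20$ such that $M^*$ is $\mu$-incoherent. For all $Y$ in a neighborhood of $M^*$ and all $\eta\le1/(8\sigma_1(Y))$, Algorithm 1 with $r=2$ satisfies $\op{U_tV_t^\top-Y}\ge d\,\sigma_2^*$ for all $t\ge0$.
\end{theorem}

On symmetric data there is a second obstruction. It needs no restriction on $\eta$ or $\gamma$.

\begin{theorem}[PSD matrices]\label{thm:psd}
Let $M^*$ be symmetric PSD of rank $r\ge2$. In each case below, Algorithm 1 satisfies $\op{U_tV_t^\top-M^*}\ge\sigma_r^*$ for all $t$, all $\eta$ and all $\gamma$.
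\begin{enumerate}
\item[(a)] $S^*=0$, the eigenvalues are fixed, the eigenvectors form a uniformly random orthonormal frame, and $10\sigma_2^*/\sigma_1^*\le\alpha\le1/20$. Here the conclusion holds with probability at least $1-C(r+\log d)\sigma_2^*/\sigma_1^*-C/d$, for an absolute constant $C$.
\item[(b)] $S^*=0$, the entries of $M^*$ are positive and strictly increasing along each row, $M^*$ is $\mu$-incoherent with condition number $\kappa$, and $2/\kappa<\alpha\le1/(2\mu r)$.
\item[(c)] $M^*$ is any $\mu$-incoherent PSD matrix with condition number $\kappa$, $2/\kappa<\alpha\le1/(2\mu r)$, and $1/\alpha$ is an integer. The corruption $S^*$ equals a constant larger than $2\|M^*\|_\infty$ on the $k\times k$ diagonal blocks, and is zero elsewhere.
\end{enumerate}
\end{theorem}

\begin{remark}[An explicit example]
Let $8$ divide $d$, and let $M^*_{ij}=1+ij/d^2$. The largest squared row norm of $L^*$ is $(1+3\frac{d-1}{d+1})/d$, so we may take $\mu=r=2$. The two nonzero eigenvalues of $M^*/d$ have sum at least $4/3$ and product at most $1/12$, which gives $\kappa>19$. By part (b), Algorithm 1 with $\alpha=1/8$ never recovers this matrix from an exact copy of it.
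\end{remark}

\begin{remark}[Detection and preconditioning]
In part (c), Phase I finds the support of $S^*$ exactly, so better outlier detection would not help. Theorem~\ref{thm:psd} also holds for the preconditioned iteration of~\cite{tong}, as long as that iteration is defined; see Section~\ref{sec:sig}.
\end{remark}

\subsection{A Matching Guarantee for Algorithm 1}

\begin{theorem}[Convergence]\label{thm:upper}
Let $M^*$ be $\mu$-incoherent with rank $r$ and condition number $\kappa$, and let $S^*\in\mathcal S_\alpha$. If $\gamma\ge1$, $\gamma\alpha\le10^{-4}/(\kappa\mu r)$ and $\eta\le1/(8\sigma_1^*)$, then for all $t\ge0$,
\[
\max\Big\{\op{U_tV_t^\top-M^*},\ \frac d{\mu r}\|U_tV_t^\top-M^*\|_\infty\Big\}\le\frac{\sqrt{\sigma_1^*\sigma_r^*}}{20}\Big(1-\frac{\eta\sigma_r^*}2\Big)^t .
\]
Moreover, the projection $\mathcal P$ never changes an iterate.
\end{theorem}

With $\eta\asymp1/\sigma_1^*$, Frobenius error $\varepsilon\sigma_r^*$ is thus reached in $O(\kappa\log(\kappa r/\varepsilon))$ iterations. Together, Theorems~\ref{thm:open} and~\ref{thm:upper} show that corruptions lower the usable range of $\alpha$ by at most a constant factor.

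\begin{corollary}\label{cor}
There are absolute constants $c,C>0$ such that the following holds. Let $r\ge2$, $\mu\ge4$, $\kappa\ge C$ and $d\ge\kappa\mu r$, and take $\gamma=2$ and $\eta=1/(36\sigma_1^*)$. Let $\alpha^\star$ be the least $\alpha$ for which $U_tV_t^\top\not\to M^*$ for some $S^*\in\mathcal S_\alpha$ and some $\mu$-incoherent $M^*$ of rank $r$ and condition number at most $\kappa$. Define $\alpha^\star_0$ in the same way with $S^*=0$. Then
\[
\frac c{\kappa\mu r}\le\alpha^\star\le\alpha_0^\star\le\frac C{\kappa\mu r}.
\]
\end{corollary}

\begin{remark}[Scope]
The lower bounds concern the algorithm, and the problem itself remains solvable up to $\alpha\asymp1/(\mu r)$. The proof of Theorem~\ref{thm:half} needs the factors to have no very small entries, so it does not cover Gaussian factors. Theorem~\ref{thm:psd} uses exact symmetry, and we do not claim that its examples are stable. We do not treat partial observations, and the constants are not optimized.
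\end{remark}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:open}}

We first state a criterion for failure, which will also give Theorem~\ref{thm:half}. Let $r\ge2$, let $I,J$ be index sets of size $k$, and put $a=\one_I/\sqrt k$ and $b=\one_J/\sqrt k$. Consider
\begin{equation}\label{eq:M}
M=PQ^\top+\sigma(w+\delta_1a)(z+\delta_2b)^\top,\qquad P,Q\in\R^{d\times(r-1)},\quad\sigma,\delta_1,\delta_2>0.
\end{equation}
Write $\bar P=[P,a]$ and $\bar Q=[Q,b]$, and let $\mathbb T=\{\bar PA^\top+B\bar Q^\top:A,B\in\R^{d\times r}\}$. Let $\delta_-$ and $\delta_+$ be the smaller and the larger of $\delta_1,\delta_2$. Given sets $\Gamma_0,\Gamma\subset I^c\times J^c$, define
\[
h_0=a^\top PQ^\top b,\qquad\omega=\fro{\Pi_\Gamma(wz^\top)},\qquad\ell=\max\{\fro{\Pi_\Gamma\Delta}:\Delta\in\mathbb T,\ \fro\Delta=1\}.
\]
We impose four conditions.
\begin{itemize}
\item[(A1)] The rows of $P_I$ are identical, and so are those of $Q_J$. The singular values of $\bar P$ and $\bar Q$ lie in $[1-\theta,1+\theta]$, where $\theta\le0.1$. The vectors $w,z$ have unit norm, with $P^\top w=Q^\top z=0$, $w_I=0$ and $z_J=0$. Every matrix in $\mathbb T$ vanishes on $\Gamma_0$.
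\item[(A2)] We have $0<h_0\le\frac12-3\alpha\mu r$, $\omega\le\frac12$, $\ell\le10^{-3}$, $\delta_+\le10^{-3}$, and
\[
\epsilon:=\delta_+\sqrt{\sigma/h_0}+\ell(\omega+\delta_+^2)\le10^{-3}\delta_-.
\]
\item[(A3)] From every matrix near $M$, $\T_\alpha$ selects exactly $(I\times J)\cup\Gamma_0$. From $hab^\top+\sigma wz^\top-\Delta$, $\T_{\gamma\alpha}$ selects exactly $\Omega:=(I\times J)\cup\Gamma$ whenever $h\ge\sigma$ and $\fro\Delta\le10\sigma\epsilon$.
\item[(A4)] For every $i$,
\[
\frac{1+\theta}{1-\theta}\big(\|P_i\|^2+(h_0+4\sigma)a_i^2\big)+3\sqrt{\sigma\delta_+}<\frac{2\mu r}d\big((1-\theta)^2-4\sigma\big),
\]
and the same holds with $(Q,b)$ in place of $(P,a)$.
\end{itemize}
The following lemma is proved in Section~\ref{sec:trap}.

\begin{lemma}[Trap]\label{lem:trap}
Assume (A1)--(A4), and let $h_*=\sigma\delta_1\delta_2/(60\epsilon^2)$. For all $Y$ in a neighborhood of $M$, all $\eta\le1/(8\sigma_1(Y))$ and all $t\ge0$, Algorithm 1 satisfies $\op{U_tV_t^\top-Y}\ge0.9h_*$.
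\end{lemma}

\paragraph{Construction.} Let $n=\lceil3d/(\mu r)\rceil$. Then $n\le4d/(\mu r)$, so $rn\le d$. Put $\beta=k/n\in[\alpha\mu r/4,\alpha\mu r/3]$ and $K=\lfloor\gamma k\rfloor\le n/1500$. Choose disjoint index sets $B_1,\dots,B_r$ of size $n$, a set $I=J\subset B_1$ of size $k$, and sets $C_l\subset B_l\setminus I$ of size $k$. For a small $\iota>0$, let the columns of $\sqrt nP$ and $\sqrt nQ$ be
\[
p_1=q_1=\one_{B_1}+\iota\one_I,\qquad p_l=\one_{B_l},\qquad q_l=(1-2l\iota)\one_{B_l}+(1-(2l-1)\iota)\one_{C_{l-1}},
\]
for $2\le l\le r-1$. At $\iota=0$, both $\bar P$ and $\bar Q$ are within $\sqrt\beta+\sqrt{2\beta}<0.07$, in operator norm, of the orthonormal matrix formed by the normalized indicators of $B_1\setminus I,B_2,\dots,B_{r-1},I$. We may therefore take $\theta=0.1$ when $\iota$ is small.

The subspace $\{w:P^\top w=0,\ w_I=0\}$ contains every vector supported on $B_r$, and no coordinate outside $I$ vanishes identically on it. So it contains unit vectors $w$, arbitrarily close to $\one_{B_r}/\sqrt n$, that vanish only on $I$ and have distinct magnitudes on $B_r$. Choose such a $w$, and choose $z$ in the same way for $Q$. Set $\sigma=2/\kappa$ and $\delta_1=\delta_2=\delta$. We fix $\iota$ first, then $w$ and $z$, and finally a sufficiently small $\delta>0$.

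Let $A_j,A'_j\subset B_r$ index the $j$ largest magnitudes of $w$ and $z$. Put $\Gamma_0=A_k\times A_k'$ and $\Gamma=A_K\times A_K'$.

\paragraph{Conditions (A1), (A2) and (A4).} The rows of $\bar P$ and $\bar Q$ in $B_r$ are zero. Hence (A1) holds and $\ell=0$. Next, $\omega$ is close to $K/n$, and $h_0=\beta(1+\iota)^2$. Thus $\sigma/h_0\le8/(\kappa\alpha\mu r)<10^{-6}$, which gives (A2). In (A4), the left side is at most $3/n$ and the right side is at least $4/n$.

\paragraph{Condition (A3).} We check it for $\delta=0$ and $\Delta=0$. All comparisons will be strict, with margins that are uniform in $h\ge\sigma$. Since $\epsilon\to0$ as $\delta\to0$, this suffices.

Consider $\T_\alpha[M]$. On the rows in $B_1,\dots,B_{r-1}$, the term $\sigma wz^\top$ is too small to affect the following comparisons.
\begin{itemize}
\item A row in $B_1$ has its $k$ largest entries in the columns $I$. These columns have their $k$ largest entries in the rows $I$.
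\item A row in $B_l$, for $2\le l<r$, has its $k$ largest entries in the columns $C_{l-1}$. Each such column has $n$ larger entries in the rows $B_{l-1}$, so nothing is selected from this row.
\item Every other row is a nonzero multiple of $z^\top$, and has its $k$ largest entries in the columns $A_k'$. These columns are nonzero multiples of $w$.
\end{itemize}
The selected set is therefore $(I\times I)\cup\Gamma_0$.

Now consider $hab^\top+\sigma wz^\top$. A row outside $I$ is a nonzero multiple of $z^\top$, so only its entries in $A_K'$ can be selected. Likewise, in a column outside $I$ only the entries in $A_K$ can be selected. This leaves $I\times I$ and $\Gamma$, and both are selected.

\paragraph{Conclusion.} At $\delta=0$, the singular values of $M$ are $\sigma$ and $r-1$ numbers in $[0.81,1.21]$. Its singular vector matrices have squared row norms below $3/n\le\mu r/d$. So the claims on incoherence and condition number hold strictly, and they persist for nearby rank-$r$ matrices. Finally, $h_*=h_0/60\ge\alpha\mu r/240$ and $\sigma_1(Y)\le1.3$ near $M$. Lemma~\ref{lem:trap} completes the proof. \qed

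\subsection{Proof of Theorem~\ref{thm:half}}

Let $K=\lfloor\gamma\rfloor$. The largest magnitude among $d$ standard normal variables is $O(\sqrt{\log d})$ in probability, and the spacings among a fixed number of the top order statistics are of order $(\log d)^{-1/2}$. Together with Chebyshev's inequality, this gives the following with probability $1-o(1)$:
\begin{itemize}
\item every entry of $u,v,u',v'$ has magnitude $d^{-1/2+o(1)}$;
\item in each vector, the $K+2$ largest magnitudes are at least $d^{-1/2-o(1)}$ apart;
\item $|u^\top u'|$ and $|v^\top v'|$ are at most $\vartheta:=d^{-1/2}\log d$.
\end{itemize}
Let $i_0$ and $j_0$ maximize $|u_i|$ and $|v_j|$, and take $I=\{i_0\}$ and $J=\{j_0\}$. The event $u_{i_0}v_{j_0}u'_{i_0}v'_{j_0}>0$ has probability $1/2$, and we work on it. The algorithm commutes with sign changes of rows and columns, and $M^*$ is unchanged when both $u'$ and $v'$ are negated. We may thus assume that all four of these entries are positive.

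We next put $M^*$ in the form~\eqref{eq:M}. Delete row $i_0$ from $[u,u']$ and row $j_0$ from $[v,v']$. The QR factorizations of the resulting matrices have upper triangular factors $T,T'=\Id+O(\vartheta)$. The matrix $T\diag(1,\sigma_0)T'^\top$ equals $\diag(1+O(\vartheta),0)+O(\sigma_0)$, and has determinant $\sigma_0(1+O(\vartheta))$. It therefore has an SVD $G\diag(s,\sigma)G'^\top$ with
\[
G,G'=\Id+O(\sigma_0),\qquad s=1+O(\vartheta),\qquad\sigma=\sigma_0(1+O(\vartheta)).
\]
Define $P,Q,w,z,\delta_1,\delta_2$ by $w_{i_0}=z_{j_0}=0$ and
\[
[P/s,\ w+\delta_1a]=[u,u']T^{-1}G,\qquad[Q,\ z+\delta_2b]=[v,v']T'^{-1}G'.
\]
These two matrices differ from $[u,u']$ and $[v,v']$ by at most $d^{-1+o(1)}$ in each entry, so $\delta_1,\delta_2>0$. Their columns are orthonormal once row $i_0$, respectively $j_0$, is deleted. Hence \eqref{eq:M} and (A1) hold, with $\Gamma_0=\emptyset$ and $\theta\le d^{-1/2+o(1)}$.

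Let $\Gamma$ be the product of the sets that index the $K$ largest magnitudes of $w$ and $z$. For $\Delta\in\mathbb T$, $i\ne i_0$ and $j\ne j_0$, we have $|\Delta_{ij}|\le2(|P_i|+|Q_j|)\fro\Delta$. It follows that
\[
\delta_1,\delta_2=d^{-1/2+o(1)},\quad h_0,\omega=d^{-1+o(1)},\quad\ell\le d^{-1/2+o(1)},\quad\epsilon\le d^{-3/2+o(1)}.
\]
Since $3\alpha\mu r\le0.3$, condition (A2) holds for large $d$.

Each row of $M^*$ has its unique largest entry in column $j_0$, and each column has it in row $i_0$. This is the first half of (A3). The second half follows by the comparisons used for Theorem~\ref{thm:open}, whose margins are now at least $\sigma d^{-1-o(1)}\gg\sigma\epsilon$.

For (A4), put $x=\max\{u_{i_0}^2,v_{j_0}^2\}$. The left side is at most $2x+d^{-3/2+o(1)}$. Incoherence gives
\[
\mu r/d\ge(1-O(\vartheta))\max\{u_{i_0}^2+u_{i_0}'^2,\ v_{j_0}^2+v_{j_0}'^2\},
\]
so the right side is at least $2x+d^{-1-o(1)}$. Lemma~\ref{lem:trap} now applies with $h_*\ge\sigma_0d^{2-o(1)}$. As $\sigma_2^*\le\sigma_0$, the theorem follows. \qed

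\subsection{Proof of Theorem~\ref{thm:psd}}

We use the following lemma, proved in Section~\ref{sec:sig}.

\begin{lemma}[Signature]\label{lem:sig}
Let $Y$ be symmetric and $W=Y-\T_\alpha[Y]$. If $-\lambda_d(W)>\max\{\lambda_r(W),0\}$, then every $U_tV_t^\top$ is symmetric and has at most $r-1$ positive eigenvalues.
\end{lemma}

By Weyl's inequality, such a matrix is at distance at least $\sigma_r^*$ from $M^*$. It remains to check the hypothesis in each case. We normalize $\sigma_1^*=1$ and use two elementary facts. First, the norm of a PSD matrix is at most the sum of the norms of its diagonal blocks. Second, for $s>0$ and $0<x<1$,
\begin{equation}\label{eq:2x2}
y^2\ge\frac{x}{1-x}s^2\quad\Longrightarrow\quad\lambda_2\begin{pmatrix}s&y\\y&0\end{pmatrix}\le-xs.
\end{equation}

\paragraph{Part (a): a deterministic condition.} Write $M^*=uu^\top+N$, where $u$ is the top eigenvector and $\op N=\sigma_2^*$. After sign changes we may assume $u\ge0$. Let $\theta\ge\theta'$ be the $k$-th and $(k+1)$-st largest entries of $u$. Let $I$ index the $k$ largest, let $\hat u$ be $u$ with the other entries set to zero, and put $x=\|\hat u\|^2\ge\max\{\alpha,k\theta^2\}$. Given $\nu\ge\|N\|_\infty$, define
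\[
I^-=\{i:u_i>\theta'+4\nu/\theta\}\ \subset\ I\ \subset\ I^+=\{i:u_i\ge\theta-4\nu/\theta\}.
\]
We claim that Lemma~\ref{lem:sig} applies when
\begin{equation}\label{eq:softgap}
x\le1/2,\qquad\nu\le\theta^2/100,\qquad|I^+\setminus I^-|\le k/1000.
\end{equation}

If $u_i\ge\theta/2$, the $k$ largest entries of row $i$ include those in $I^-$ and lie in $I^+$. The same holds for columns. So all of $I^-\times I^-$ is selected, and a selected position $(i,j)$ outside $I^+\times I^+$ has $u_i,u_j<\theta/2$. Such an entry is at least as large as some entry of its row in the columns $I$. This forces $u_i\theta/2\le2\nu$, and hence $|M^*_{ij}|\le3\nu$.

It follows that $\T_\alpha[M^*]-\hat u\hat u^\top$ is a sum of two matrices. One lies in $\mathcal S_\alpha$ and has entries of magnitude at most $3\nu$, so its norm is at most $3k\nu\le0.03x$. The other is supported on $(I^+)^2\setminus(I^-)^2$ and has entries bounded by $u_iu_j$. Since $u_i\le1.04\theta$ outside $I^-$, its Frobenius norm is at most $\sqrt2\|u_{I^+\setminus I^-}\|\|u_{I^+}\|\le0.05x$. Using $\op N\le x/10$, we obtain
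\[
\op{W-(uu^\top-\hat u\hat u^\top)}\le0.18x.
\]
The matrix $uu^\top-\hat u\hat u^\top$ has one positive eigenvalue. By~\eqref{eq:2x2} with $s=1-x$, it also has an eigenvalue at most $-x/2$. Thus $\lambda_r(W)\le0.18x$ and $\lambda_d(W)\le-0.32x$, which proves the claim.

\paragraph{Part (a): the probability.} Write $u_i=|g_i|/\|g\|$, with $g$ standard Gaussian, and put $t=\theta\|g\|$ and $t'=\theta'\|g\|$. Outside an event of probability $O(1/d)$, standard concentration bounds give
\[
0.9d\le\|g\|^2\le2d,\qquad\sum_ig_i^4\le4d,\qquad t'\ge1,\qquad\|L^*\|_{2,\infty}^2\le C_0(r+\log d)/d.
\]
Then $x\le\sqrt{4kd}/(0.9d)\le1/2$. Also, we may take $\nu=\chi/\|g\|^2$ with $\chi=2C_0(r+\log d)\sigma_2^*$. We may assume $\chi\le1/100$, since otherwise the stated probability bound is vacuous. This gives the first two conditions in~\eqref{eq:softgap}.

Let $\Psi(y)=\Pr(|g_1|>y)$, whose hazard rate $-\Psi'(y)/\Psi(y)$ is at most $y+1$. Given $t'\ge1$, the $k$ largest magnitudes are distributed as independent draws conditioned to exceed $t'$. Each lies within $4\chi/t'$ of $t'$ with probability $O(\chi)$. Given $t\ge1$, the expected number of smaller magnitudes within $4\chi/t$ of $t$ is $O(d\chi\Psi(t))$, and $\mathbb E\Psi(t)=k/(d+1)$. Therefore
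\[
\mathbb E\big[|I^+\setminus I^-|\,\one\{t'\ge1\}\big]=O(k\chi).
\]
By Markov's inequality, the third condition fails with additional probability $O(\chi)$.

\paragraph{Part (b).} The selected set is $I\times I$, where $I$ consists of the last $k$ indices. Hence $W\preceq M^*$, and $\lambda_r(W)\le1/\kappa$. Let $s$ and $y\ge0$ be the top eigenvalue and unit eigenvector of the block $M^*_{I^c,I^c}$. Then $s\ge1-\op{M^*_{I,I}}\ge1-\alpha\mu r\ge1/2$. By monotonicity, each entry of $y'=M^*_{I,I^c}\,y$ is at least each entry of $sy$, so $\|y'\|^2\ge\frac\alpha{1-\alpha}s^2$. Restricting $W$ to the span of $y$ and $y'$ and applying~\eqref{eq:2x2} gives $\lambda_d(W)\le-\alpha/2<-1/\kappa$.

\paragraph{Part (c).} The selected set is exactly the union of the diagonal blocks. These blocks of $M^*$ are PSD and have norm at most $\alpha\mu r\le1/2$. So $\lambda_r(W)\le1/\kappa$ and $\lambda_1(W)\ge1/2$. We now argue as in Hoffman's bound on the chromatic number~\cite{hoffman}. With $\lambda=-\lambda_d(W)$, the PSD matrix $W+\lambda\Id$ has $1/\alpha$ diagonal blocks, each equal to $\lambda\Id$. Thus $\lambda\ge0$ and $1/2+\lambda\le\lambda/\alpha$, which gives $\lambda\ge\alpha/2>1/\kappa$. \qed

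\subsection{Proof of Theorem~\ref{thm:upper}}

The factor $\sqrt r$ in~\eqref{eq:old} comes from measuring the error in Frobenius norm. We track operator and entrywise errors instead, as~\cite{altproj} does for alternating projections. We use the symmetric lifting of~\cite{tu}, and split the iterate in the way Ye and Du~\cite{yedu} do for noiseless factorization. We drop the stars from $\sigma_i^*$ and $\Sigma^*$, and put $\varepsilon=\gamma\alpha\kappa\mu r\le10^{-4}$.

For $E\in\R^{d\times d}$ and $Z\in\R^{2d\times r}$, define
\[
\widehat E=\begin{pmatrix}0&E\\E^\top&0\end{pmatrix},\qquad\mix Z=\max\Big\{\op Z,\ \sqrt{\tfrac d{\mu r}}\,\|Z\|_{2,\infty}\Big\}.
\]
Note that $\mix{ZA}\le\mix Z\op A$. The next lemma is proved in Section~\ref{sec:sparse}.

\begin{lemma}\label{lem:sparse}
For any $X$ and any $\gamma\ge1$, let $E=S^*-\T_{\gamma\alpha}[Y-X]$ and $\psi=4\gamma\alpha d\|X-M^*\|_\infty$. Then $\op E\le\psi$, and $\mix{\widehat EZ}\le\psi\mix Z$ for all $Z$.
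\end{lemma}

Let $\Theta_\pm=\frac1{\sqrt2}\binom{L^*}{\pm R^*}$, so that $\widehat{M^*}=\Theta_+\Sigma\Theta_+^\top-\Theta_-\Sigma\Theta_-^\top$ and $\mix{\Theta_\pm}\le1$. Let $P^\perp$ project onto the orthogonal complement of the columns of $\Theta_+$ and $\Theta_-$. Then $\mix{P^\perp Z}\le3\mix Z$. With $F=\frac1{\sqrt2}\binom{U_t}{V_t}$, $G=F^\top F$ and $E=S^*-S_t$, the update before projection is
\begin{equation}\label{eq:lift}
F^+=F+\eta(\widehat{M^*}+\widehat E)F-\eta FG.
\end{equation}
Write $F=\Theta_+A+Z$, where $Z=\Theta_-B+C$ and $C=P^\perp F$, and let $\Xi=AA^\top-\Sigma$. We prove by induction that
\begin{equation}\label{eq:ind}
\op\Xi\le\delta\sigma_r,\qquad\op B\le\delta\sqrt{\sigma_r},\qquad\mix C\le\delta\sqrt{\sigma_r},
\end{equation}
where $\delta=\delta_t:=40\varepsilon(1-\eta\sigma_r/2)^t\le0.004$.

\paragraph{Consequences of the hypothesis.} Under~\eqref{eq:ind}, the eigenvalues of $AA^\top$ and $G$ lie in $[0.99\sigma_r,1.01\sigma_1]$. Also $\op Z^2\le2\delta^2\sigma_r$, $\mix Z\le2\delta\sqrt{\sigma_r}$ and $\mix F\le1.02\sqrt{\sigma_1}$. The matrix $U_tV_t^\top-M^*$ is twice an off-diagonal block of $\Theta_+\Xi\Theta_+^\top+\Theta_+AZ^\top+ZF^\top$. Hence
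\begin{equation}\label{eq:err}
\max\Big\{\op{U_tV_t^\top-M^*},\ \frac d{\mu r}\|U_tV_t^\top-M^*\|_\infty\Big\}\le11\delta\sqrt{\sigma_1\sigma_r},
\end{equation}
which implies the bound in the theorem. The rows of $\sqrt2F$ have norm at most $\sqrt{\mu r/d}\,(\op A+\sqrt2\mix Z)\le1.02\sqrt{\mu r\sigma_1/d}$. We will see that $\op{X_0}\ge0.99\sigma_1$, so $\mathcal P$ fixes every point that satisfies~\eqref{eq:ind}.

\paragraph{Initialization.} Lemma~\ref{lem:sparse}, with $X=0$ and $\gamma=1$, gives $W=M^*+E$ with $\psi\le4\varepsilon\sigma_r$. Before projection, $F=\Theta\Lambda^{1/2}$, where $\Theta$ has orthonormal columns, $(\widehat{M^*}+\widehat E)\Theta=\Theta\Lambda$, and $\Lambda$ holds the top $r$ singular values of $W$. By Weyl's inequality, $\Lambda\succeq0.99\Sigma$ and $\op{X_0-M^*}\le2\psi$.

From $P^\perp\Theta=P^\perp\widehat E\Theta\Lambda^{-1}$ we get $\mix\Theta\le2+13\varepsilon\mix\Theta$, so $\mix\Theta\le3$. Therefore $\mix C\le9\psi/\sqrt{0.99\sigma_r}\le40\varepsilon\sqrt{\sigma_r}$.

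The matrix $B'=\Theta_-^\top\Theta$ solves $\Sigma B'+B'\Lambda=\Theta_-^\top\widehat E\Theta$. Thus $B=\int_0^\infty e^{-s\Sigma}\,\Theta_-^\top\widehat E\Theta\,\Lambda^{1/2}e^{-s\Lambda}\,ds$, and
\[
\op B\le\psi\int_0^\infty\frac{e^{-s\sigma_r}}{\sqrt{2es}}\,ds\le\frac\psi{\sqrt{\sigma_r}}.
\]
Finally, $L^{*\top}X_0R^*=(A+B)(A-B)^\top$ has symmetric part $AA^\top-BB^\top$. So $\op\Xi\le2\psi+\op B^2\le9\varepsilon\sigma_r$, and~\eqref{eq:ind} holds at $t=0$.

\paragraph{One iteration.} By Lemma~\ref{lem:sparse} and~\eqref{eq:err}, $\phi:=\mix{\widehat EF}\le45\varepsilon\delta\sigma_r^{3/2}\le0.005\,\delta\sigma_r^{3/2}$. From~\eqref{eq:lift},
\begin{align*}
B^+&=(\tfrac12\Id-\eta\Sigma)B+B(\tfrac12\Id-\eta G)+\eta\Theta_-^\top\widehat EF,\\
C^+&=C(\Id-\eta G)+\eta P^\perp\widehat EF.
\end{align*}
So $\op{B^+}$ and $\mix{C^+}$ are both at most $(1-0.99\eta\sigma_r)\delta\sqrt{\sigma_r}+3\eta\phi\le\delta_{t+1}\sqrt{\sigma_r}$.

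Next, $A^+=A-\eta\Xi A+\eta N$, where $N=-AZ^\top Z+\Theta_+^\top\widehat EF$. With $H=AA^\top$, this gives
\[
\Xi^+=\big[(\Id-\eta H)\Xi(\Id-\eta H)-\eta^2H\Xi H\big]+\eta\big[NA^\top+AN^\top\big]+\eta^2(N-\Xi A)(N-\Xi A)^\top .
\]
Fix a unit vector $y$, and put $x=y^\top Hy\ge0.99\sigma_r$. At $y$, the quadratic forms of the three terms are bounded in magnitude by
\begin{align*}
\delta\sigma_r(1-2\eta x+2\eta^2\op Hx)&\le\delta\sigma_r(1-1.7\eta x),\\
2\eta(x\op Z^2+\sqrt x\,\phi)&\le0.03\,\eta x\delta\sigma_r,\\
\eta^2(1.02\,\delta\sigma_r\sqrt{\sigma_1})^2&\le0.01\,\eta x\delta\sigma_r,
\end{align*}
respectively. Hence $\op{\Xi^+}\le(1-\eta\sigma_r)\delta\sigma_r$, which completes the induction. \qed

\subsection{Proof of Corollary~\ref{cor}}

The first inequality is Theorem~\ref{thm:upper}, and the second holds because $0\in\mathcal S_\alpha$. Since $d\ge\kappa\mu r$, some multiple $\alpha$ of $1/d$ has $10^7\le\alpha\kappa\mu r\le10^7+1$. For $\kappa\ge C$ it also has $\alpha\mu r\le1/1000$, so Theorem~\ref{thm:open} gives the third inequality. \qed

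\section{Proofs for Technical Lemmas}\label{sec:lemmas}

\subsection{Proof of Lemma~\ref{lem:trap}}\label{sec:trap}

For a pair $F=(U,V)$, write $X=UV^\top$ and $D=U^\top U-V^\top V$, and let
\[
f_Y(F)=\tfrac12\fro{\Pi_{\Omega^c}(X-Y)}^2+\tfrac18\fro D^2.
\]
Whenever the selected set is $\Omega$, a step of Phase II is a projected gradient step for $f_Y$. Let the \emph{spread} $s(F)$ be the largest distance between two rows of $U_I$ or between two rows of $V_J$. We first find an isolated part of a sublevel set of $f_M$ among pairs of zero spread. We then show that the spread stays small for all time when $Y$ is near $M$.

\paragraph{Coordinates.} Let $\mathcal L$ and $\mathcal R$ be the column spaces of $\bar P$ and $\bar Q$. Split a matrix $X$ into blocks $X_{11},X_{12},X_{21},X_{22}$ according to $\mathcal L\oplus\mathcal L^\perp$ and $\mathcal R\oplus\mathcal R^\perp$. Then $\mathbb T=\{X:X_{22}=0\}$, and we write $X_{\mathbb T}=X-X_{22}$. Put $\tau_i=\sigma\delta_i$ and $\lambda=\sigma/h_0$. By (A2), $\lambda\le10^{-6}$ and $\lambda\delta_+^2\le\epsilon^2$.

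For $0<h\le1$, let $Z_h=PQ^\top-hab^\top=\bar P\diag(\Id,-h)\bar Q^\top$. As a map from $\mathcal R$ to $\mathcal L$ it is invertible, with
\[
\sigma_r(Z_h)\ge0.81h,\qquad(1-\theta)^2\le\op{Z_h}\le1.21,\qquad b^\top Z_h^{-1}a=-1/h.
\]
For a pair of zero spread, define the depth $h=a^\top(PQ^\top-X)b$, and define $\Delta$ and $m$ by
\[
X=PQ^\top-hab^\top+\tau_1az^\top+\tau_2wb^\top+\Delta,\qquad m=\fro{\Delta_{\mathbb T}}.
\]
The matrix $\Delta$ is constant on $I\times J$ and has $a^\top\Delta b=0$, so it vanishes there. The residual is
\begin{equation}\label{eq:res}
M-X=(h+\sigma\delta_1\delta_2)ab^\top+\sigma wz^\top-\Delta.
\end{equation}

\paragraph{The loss along the valley.} Let $\mathcal G$ be the set of pairs with $s(F)=0$, $\sigma\le h\le1$ and $m\le\sigma\delta_-/20$. On $\mathcal G$ we have $\op{X_{11}-Z_h}\le m\le10^{-4}h$. Hence
\begin{equation}\label{eq:inv}
\op{X_{11}^{-1}}\le2/h,\qquad|b^\top X_{11}^{-1}a+1/h|\le0.01/h.
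\end{equation}
Since $X$ has rank at most $r$, its Schur complement vanishes:
\[
\Delta_{22}=X_{22}=(\tau_2wb^\top+\Delta_{21})X_{11}^{-1}(\tau_1az^\top+\Delta_{12}).
\]
With~\eqref{eq:inv}, this yields
\begin{equation}\label{eq:schur}
\Big\|\Delta_{22}+\frac{\tau_1\tau_2}hwz^\top\Big\|_{\mathrm F}\le\frac{0.01\tau_1\tau_2+2(\tau_1m+\tau_2m+m^2)}h\le\frac{\tau_1\tau_2}{4h}.
\end{equation}
So on $\mathcal G$ the iterate contains the weak component $wz^\top$ with the wrong sign, and more of it when the hole is shallower.

Let $N=\sigma\Pi_{\Gamma^c}(wz^\top)$ and $g=2f_M-\fro N^2$. By~\eqref{eq:res},
\[
g=\fro{\Pi_{\Gamma^c}\Delta}^2-2\ip N{\Delta_{\mathbb T}}-2\ip N{\Delta_{22}}+\tfrac14\fro D^2.
\]
We bound the first three terms. Because $wz^\top$ is orthogonal to $\mathbb T$, we have $|\ip N{\Delta_{\mathbb T}}|\le\sigma\omega\ell m$. Because $\fro N\le\sigma$ and $\ip N{wz^\top}=\sigma(1-\omega^2)\ge\sigma/2$, inequality~\eqref{eq:schur} gives
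\[
\frac{\sigma\tau_1\tau_2}{2h}\le-2\ip N{\Delta_{22}}\le\frac{5\sigma\tau_1\tau_2}{2h},\qquad\fro{\Delta_{22}}\le\frac{5\tau_1\tau_2}{4h}\le\frac54\sigma\delta_+^2.
\]
Finally, $\fro{\Pi_{\Gamma^c}\Delta}^2\ge m^2+\fro{\Delta_{22}}^2-(\ell m+\fro{\Delta_{22}})^2$. The terms that are linear in $m$ total at most $3\sigma\epsilon m\le0.49m^2+5\sigma^2\epsilon^2$. Thus on $\mathcal G$,
\begin{align}
g&\ge\frac{m^2}2+\frac{\sigma\tau_1\tau_2}{2h}+\frac14\fro D^2-5\sigma^2\epsilon^2,\label{eq:low}\\
g&\le m^2+\fro{\Delta_{22}}^2+2\sigma\epsilon m+\frac{5\sigma\tau_1\tau_2}{2h}+\frac14\fro D^2.\label{eq:up}
\end{align}

\paragraph{Initialization.} Take $Y=M$. By (A1) and (A3),
\[
W=Z_{h_0}+\tau_1az^\top+\tau_2wb^\top+N_0,\qquad N_0=\sigma\Pi_{\Gamma_0^c}(wz^\top)=W_{22}.
\]
Since $\fro{W-Z_{h_0}}\le2\sigma$, we have $\sigma_r(W)>\sigma_{r+1}(W)$ and $\fro{X_0-Z_{h_0}}\le4\sigma$. Let $F_0$ be the initial pair before projection. It has $D=0$, and it has zero spread because the rows of $W$ in $I$ coincide, as do its columns in $J$. Its depth is within $4\sigma$ of $h_0$, and $\op{(X_0)_{11}^{-1}}\le2/h_0$.

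Let $\bar m=\fro{(X_0-W)_{\mathbb T}}$, so that $\bar m^2=m^2+(h-h_0)^2$. The Schur complement formula gives $\fro{(X_0)_{22}}\le2(\sigma\delta_++\bar m)^2/h_0$. The matrix $W_{\mathbb T}-(\tau_1\tau_2/h_0)wz^\top$ has rank $r$, so it is no closer to $W$ than $X_0$ is. Comparing the squared distances and subtracting $\fro{N_0}^2$ from both, we get
\[
\bar m^2-4\lambda(\sigma\delta_++\bar m)^2\le3\lambda\sigma^2\delta_+^2.
\]
Hence $m^2\le\bar m^2\le12\sigma^2\epsilon^2$. In particular $F_0\in\mathcal G$, and~\eqref{eq:up} gives $g(F_0)\le25\sigma^2\epsilon^2$.

\paragraph{The trapping set.} By~\eqref{eq:low} and~\eqref{eq:schur}, every $F\in\mathcal G$ with $f_M(F)\le f_M(F_0)$ satisfies
\begin{equation}\label{eq:K}
m\le8\sigma\epsilon<\sigma\delta_-/20,\qquad h\ge h_*>\sigma,\qquad\fro\Delta\le9\sigma\epsilon,\qquad\fro D\le11\sigma\epsilon.
\end{equation}
We record two more properties of such pairs.

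The first is a bound on row norms. From $(UU^\top)^2=XX^\top+UDU^\top$ we get $\op U^2\le1.3$, and then $(UU^\top)^2\preceq Z_hZ_h^\top+9\sigma\delta_+\Id$. By (A1), $Z_hZ_h^\top\preceq\big(\frac{1+\theta}{1-\theta}\bar P\diag(\Id,h)\bar P^\top\big)^2$. The square root is operator monotone, so
\[
UU^\top\preceq\tfrac{1+\theta}{1-\theta}(PP^\top+haa^\top)+3\sqrt{\sigma\delta_+}\,\Id.
\]
The analogous bounds hold for $V$. Since $\op{X_0}\ge(1-\theta)^2-4\sigma$, condition (A4) shows that the rows of $U_{I^c}$ and $V_{J^c}$ have norm strictly below $\rho$. It also shows this for \emph{all} rows of $F_0$, so the initial projection does nothing.

The second is that $V_{J^c}$ has rank $r$, and by symmetry so has $U_{I^c}$. The $r$-dimensional space $(\mathcal R\cap b^\perp)\oplus\R z$ consists of vectors that vanish on $J$. If $V_{J^c}$ had smaller rank, then $X(y+\xi z)=0$ for some $y\in\mathcal R\cap b^\perp$ and $\xi\in\R$, not both zero. This gives $y=-\xi X_{11}^{-1}(\tau_1a+\Delta_{12}z)$, so $\xi\ne0$. By~\eqref{eq:inv}, $|b^\top y|\ge|\xi|(0.99\tau_1-2m)/h>0$, a contradiction.

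Let $\mathcal C_Y$ be the set of pairs whose rows obey the norm bound computed from the input $Y$. Define the compact set
\[
\mathcal K=\{F\in\mathcal G\cap\mathcal C_M:f_M(F)\le f_M(F_0)\}.
\]
On $\mathcal K$ we have $h\le h_0+k\rho^2\le1/2$. With~\eqref{eq:K}, all inequalities in the definition of $\mathcal G$ are therefore strict on $\mathcal K$. So for some $\varrho>0$, the set $\mathcal N=\{F:\dist(F,\mathcal K)\le\varrho\}$ satisfies
\begin{equation}\label{eq:iso}
\{F\in\mathcal N\cap\mathcal C_M:s(F)=0,\ f_M(F)\le f_M(F_0)\}=\mathcal K.
\end{equation}
After shrinking $\varrho$, three more statements hold for $F\in\mathcal N$ and $Y$ near $M$:
\begin{enumerate}
\item[(i)] $\T_{\gamma\alpha}$ selects $\Omega$ from $Y-X$, by (A3), \eqref{eq:res} and~\eqref{eq:K};
\item[(ii)] $\op{X-Y}\ge a^\top(Y-X)b\ge0.9h_*$;
\item[(iii)] $\op{\nabla^2f_Y(F)}\le2(\op U^2+\op V^2)+\op{\Pi_{\Omega^c}(X-Y)}+\frac12\op D\le6\le1/\eta$.
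\end{enumerate}
In (iii) we used $\sigma_1(Y)\ge0.8$. By (ii), it remains to keep the iterates in $\mathcal N$.

\paragraph{Descent.} From here on, constants may depend on $M$, but not on $Y$, $\eta$ or $t$. Since $\sigma_r(W)>\sigma_{r+1}(W)$, the initial pair $F_0(Y)$ is continuous at $Y=M$, up to an orthogonal change of basis that affects none of our definitions. The radius $\rho$ is continuous as well. For a small $\zeta>0$ and $\op{Y-M}\le\zeta$, call $F$ \emph{good} if
\[
F\in\mathcal N\cap\mathcal C_Y,\qquad s(F)\le\zeta,\qquad f_Y(F)\le f_Y(F_0(Y)).
\]
By~\eqref{eq:iso}, every limit point of good pairs as $\zeta\to0$ lies in $\mathcal K$. So for small $\zeta$, all good pairs are within $\varrho/2$ of $\mathcal K$.

Let $F$ be good, and let $F^+=\mathcal P(F-\eta\nabla f_Y(F))$ be the next iterate. We claim that if $s(F^+)\le\zeta$, then $F^+$ is good and
\begin{equation}\label{eq:desc}
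f_Y(F^+)\le f_Y(F)-\frac1{2\eta}\fro{F^+-F}^2.
\end{equation}
The segment from $F$ to $F^+$ lies in $\mathcal C_Y$ and has spread at most $\zeta$, by convexity. The projection gives $\ip{\nabla f_Y(F)}{F^+-F}\le-\fro{F^+-F}^2/\eta$. By (iii), $f_Y\le f_Y(F)$ along the segment for as long as it stays in $\mathcal N$. Those points are good, and hence within $\varrho/2$ of $\mathcal K$. So the segment never reaches the boundary of $\mathcal N$, and (iii) gives~\eqref{eq:desc}.

\paragraph{Control of the spread.} The projection divides each row of $F-\eta\nabla f_Y(F)$ by a number $1+\eta\nu_i$. Here $\nu_i\ge0$, and $\nu_i>0$ only if the projected row has norm $\rho$. For good $F$ the $\nu_i$ are uniformly bounded, since $\nu_i\le\fro{\nabla f_Y(F)}/\rho$. With $\Lambda=\diag(\nu_i)$,
\begin{equation}\label{eq:kkt}
\nabla f_Y(F)+\Lambda F^+=(F-F^+)/\eta.
\end{equation}
Before projection, a row of $U$ with index $i\in I$ becomes
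\[
U_i(\Id-\eta H)+\eta\,Y_{i,J^c}V_{J^c},\qquad H=V_{J^c}^\top V_{J^c}+\tfrac12D.
\]
Let $\nu$ be the smallest multiplier among these rows. On them, the projection is Lipschitz with constant $1/(1+\eta\nu)$: it is the projection onto the ball of radius $(1+\eta\nu)\rho$, followed by division by $1+\eta\nu$. The rows of $M_I$ coincide, and $\eta\op H\le1$. So for $i,i'\in I$,
\begin{equation}\label{eq:spread}
\|U_i^+-U_{i'}^+\|\le\frac{1-\eta\lambda_{\min}(H)}{1+\eta\nu}\|U_i-U_{i'}\|+C\eta\op{Y-M}.
\end{equation}

Call a step from a good pair \emph{short} if $\fro{F^+-F}\le\xi\eta$. We claim that for some $c>0$ and all sufficiently small $\xi$ and $\zeta$, every short step has $\lambda_{\min}(H)+\nu\ge c$.

If not, compactness and~\eqref{eq:kkt} give a limit $F\in\mathcal K$ with $\nabla f_M(F)+\Lambda F=0$ and $\lambda_{\min}(H)+\nu\le0$. The multipliers vanish on $U_{I^c}$ and $V_{J^c}$, whose rows are strictly inside the ball. They equal a common value $\nu$ on $U_I$ and a common value $\nu'$ on $V_J$, because these rows and their gradients coincide. Let $y$ be a unit eigenvector of $D$ with eigenvalue $2\vartheta<0$. Evaluating $y^\top U^\top\Pi_{\Omega^c}(M-X)Vy$ from the stationarity equation for $U$, and then from that for $V$, gives
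\[
\vartheta\|Uy\|^2+\nu\|U_Iy\|^2=-\vartheta\|Vy\|^2+\nu'\|V_Jy\|^2\ge0.
\]
Since $Uy\ne0$, we get $\vartheta\ge-\nu$. Thus $\frac12D+\nu\Id\succeq0$, and $H+\nu\Id\succeq V_{J^c}^\top V_{J^c}\succ0$. This contradiction proves the claim.

The same reasoning applies to $V_J$. After adjusting the constants, \eqref{eq:spread} gives, for good $F$,
\begin{equation}\label{eq:rec}
s(F^+)\le q\,s(F)+C\eta\op{Y-M},\qquad q=\begin{cases}e^{-c\eta}&\text{for a short step},\\e^{C\eta}&\text{otherwise}.\end{cases}
\end{equation}

\paragraph{Conclusion.} Fix $\xi$ and $\zeta$ as above. For $Y$ near $M$, the pair $F_0(Y)$ is good. Suppose that the iterates up to time $t$ are good. By~\eqref{eq:desc} and $f_Y\ge0$, at most $1+2f_Y(F_0(Y))/(\xi^2\eta)$ of the first $t+1$ steps are not short. Hence the product of the factors $q$ over any $j$ consecutive steps among them is at most $C_1e^{-c\eta j}$. Summing~\eqref{eq:rec} gives
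\[
s(F_{t+1})\le C_2\big(s(F_0(Y))+\op{Y-M}\big),
\]
where $C_2$ does not depend on $t$ or $\eta$. The right side tends to zero as $Y\to M$, so it is at most $\zeta$ on a fixed neighborhood of $M$. There $F_{t+1}$ is good. By induction all iterates lie in $\mathcal N$, and (ii) proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:sig}}\label{sec:sig}

With ties broken by index, $\T_\alpha$ and $\T_{\gamma\alpha}$ preserve symmetry. If the $r$ eigenvalues of $W$ kept in Phase I were all nonnegative, we would have $\lambda_r(W)\ge|\lambda_d(W)|$. So one of them is negative. Thus $V_0=U_0J$, where $J$ is now a diagonal sign matrix with at least one entry $-1$. Here we used that $\mathcal P$ commutes with right multiplication by $J$.

Suppose that $V_t=U_tJ$. Then $E=Y-S_t-U_tV_t^\top$ is symmetric, and $D_tJ=-JD_t$. Therefore
\[
\big(U_t+\eta EV_t-\tfrac\eta2U_tD_t\big)J=V_t+\eta E^\top U_t+\tfrac\eta2V_tD_t,
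\]
and $V_{t+1}=U_{t+1}J$. Hence $U_tV_t^\top=U_tJU_t^\top$ for all $t$, and this matrix has at most $r-1$ positive eigenvalues.

The iteration of~\cite{tong} starts from the same SVD, without projection. Its increments are $\eta EV_t(V_t^\top V_t)^{-1}$ and $\eta E^\top U_t(U_t^\top U_t)^{-1}$. The second equals the first times $J$, so the same induction applies. \qed

\subsection{Proof of Lemma~\ref{lem:sparse}}\label{sec:sparse}

This extends the argument given for $X=0$ in the proof of Theorem 1 of~\cite{yi}. Let $\xi=\|X-M^*\|_\infty$. At a selected position, $E_{ij}=(X-M^*)_{ij}$. At any other position $E_{ij}=S^*_{ij}$, and we claim that $|S^*_{ij}|\le2\xi$. Otherwise $|(Y-X)_{ij}|>\xi$, which exceeds every uncorrupted entry of $Y-X$. The position would then be among the $k$ largest of its row and its column, and would be selected.

So $\|E\|_\infty\le2\xi$, and each row and column of $E$ has at most $2\gamma k$ nonzero entries. The absolute row and column sums of $\widehat E$ are thus at most $\psi$. This gives both $\op{\widehat E}\le\psi$ and $\|\widehat EZ\|_{2,\infty}\le\psi\|Z\|_{2,\infty}$. \qed

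\end{document}
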